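# A Short Proof of the PAC Guarantee for Prediction Sets Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets calibrated on one distribution can lose coverage on another. Park, Dobriban, Lee, and Bastani (2022) showed that rejection sampling with a Clopper-Pearson bound restores a *probably approximately correct (PAC)* guarantee under covariate shift, even when the importance weights are known only through confidence intervals. We give a short, self-contained proof of their theorem, with the same algorithm, hypotheses, and constants. We express the binomial tail using auxiliary coin flips, so that the acceptance decisions enter linearly. One termwise inequality then accounts for both the uncertain weights and the data-dependent threshold, and what remains is the validity of a single binomial test.

## 1 Introduction

A prediction set is useful only if it covers the true label on the distribution where it is deployed. Under *covariate shift*, this target distribution differs from the source distribution that supplies the labeled data. The importance weights relating the two are usually known only approximately.

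Park et al. (2022) handle this setting by subsampling the calibration set pessimistically. An example that the prediction set misses is kept according to its largest plausible weight, and a covered example according to its smallest. Their main result (their Theorem 4) states that calibrating on this subsample gives a PAC prediction set for the target. Its proof passes through three other PAC theorems, for no shift, known weights, and worst-case weights. It also uses two monotonicity lemmas and a generalization bound from Park et al. (2020).

We prove the theorem directly. Intuitively, the Clopper-Pearson test compares each accepted example's error indicator with a simulated coin flip. Their difference is nonnegative for a missed example and nonpositive for a covered one, *however the coin lands*. Pessimistic subsampling can therefore only increase the sum of these differences, which makes the test harder to pass. The whole argument consists of identity (2) and the three steps of Appendix B.1.

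**Related work.** The theorem and the algorithm are due to Park et al. (2022), who build on rejection sampling (von Neumann, 1951). Later work on label shift invokes their guarantee (Si et al., 2024; Li et al., 2026), and we know of no other proof of it. For known weights, Thams et al. (2021) show that rejection sampling preserves the level of a test.

Our first step, reducing failure to an event at a fixed population quantile, is taken from Vovk (2012, Propositions 2a and 2b); see also Bates et al. (2021). The closest argument under covariate shift is that of Pournaderi (2026), who combines this reduction with a concentration inequality for a sum that is linear in the weights. Both that work and Jin et al. (2021) allow interval-valued weights, but their guarantees concern other procedures, which do not subsample.

The remaining tools are also familiar. Generating Bernoulli variables from shared uniforms is the textbook monotone coupling, and Phan et al. (2021) give a different representation of the Clopper-Pearson bound through auxiliary uniforms. Conditioning on acceptance to obtain a binomial count is standard in selective classification (Geifman & El-Yaniv, 2017). Our contribution is the termwise comparison (6), which makes the intermediate theorems and lemmas unnecessary.

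## 2 Background on Clopper-Pearson Prediction Sets

We recall the prediction sets and the confidence bound, and then rewrite the bound in the form our proof uses.

### 2.1 Threshold Prediction Sets

**Prediction sets.** Fix a measurable score function $f:\mathcal X\times\mathcal Y\to\mathbb R_{\ge0}$. Each threshold $\tau\ge0$ defines the set $C_\tau(x):=\{y\mid f(x,y)\ge\tau\}$. Its error under a distribution $Q$ is

$$L_Q(C_\tau):=\mathbb P_{(x,y)\sim Q}[y\notin C_\tau(x)]=Q(f<\tau).$$

**Confidence bound.** Let $F(k;n,\theta)$ be the CDF of $\mathrm{Binom}(n,\theta)$, which is the point mass at zero when $n=0$. For $\delta\in(0,1)$, the upper bound of Clopper & Pearson (1934) is

$$\overline\theta(k;n,\delta):=\min\big(\{\theta\in[0,1]\mid F(k;n,\theta)\le\delta\}\cup\{1\}\big).\tag{1}$$

The minimum exists because $F$ is a polynomial in $\theta$. We use only this definition.

### 2.2 Coin-Flip Interpretation

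Given $m$ examples, let $a\in\{0,1\}^m$ mark those that are accepted and $e\in\{0,1\}^m$ those that are errors. There are $|a|:=\sum_i a_i$ accepted examples, of which $a\cdot e=\sum_i a_ie_i$ are errors.

Let $Z_1,\dots,Z_m$ be i.i.d. uniform on $[0,1]$. For fixed $a$ and $e$, the sum $\sum_i a_i\mathbf 1(Z_i\le\theta)$ has distribution $\mathrm{Binom}(|a|,\theta)$. Hence

$$F(a\cdot e;|a|,\theta)=\mathbb P_Z\Big[\sum_{i=1}^m a_i\big(e_i-\mathbf 1(Z_i\le\theta)\big)\ge0\Big].\tag{2}$$

The variables $Z_i$ appear only in the analysis.

## 3 The PAC Guarantee Under Covariate Shift

### 3.1 Problem Formulation

The setting and algorithm in this subsection are those of Park et al. (2022).

**Assumptions.** The source $P$ and the target $Q$ are distributions on $\mathcal X\times\mathcal Y$ with the same conditional distribution of $y$ given $x$. The importance weight $w^*:=\mathrm dQ_X/\mathrm dP_X$ is bounded by a given constant $b$. Thus

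$$\mathrm dQ(x,y)=w^*(x)\,\mathrm dP(x,y),\qquad 0\le w^*\le b.\tag{3}$$

**Inputs.** The algorithm receives levels $\varepsilon,\delta_C\in(0,1)$ and a calibration sample $S_m=((x_i,y_i))_{i=1}^m\sim P^m$. It draws $V\sim\mathrm{Uniform}([0,1])^m$ independently of $S_m$. It also receives a random box $\mathcal W=\prod_{i=1}^m[\underline w_i,\overline w_i]$ such that, for some $\delta_w\in[0,1)$,

$$\mathbb P[\vec w^*\in\mathcal W]\ge1-\delta_w,\qquad\text{where }\vec w^*:=(w^*(x_1),\dots,w^*(x_m)).\tag{4}$$

Park et al. build $\mathcal W$ from the covariates in $S_m$ and an unlabeled target sample. We allow it to depend arbitrarily on these data, on the labels, and on $V$. The probability $\mathbb P$ is over all of this randomness.

**Algorithm.** For a threshold $\tau$ and a weight vector $w\in\mathbb R^m$, define the error and acceptance indicators

$$e^\tau_i:=\mathbf 1(f(x_i,y_i)<\tau),\qquad a_i(w):=\mathbf 1(V_i\le w_i/b).$$

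The rejection sampling Clopper-Pearson bound and the greedy weights are

$$U_{\mathrm{RSCP}}(\tau,w):=\overline\theta\big(a(w)\cdot e^\tau;\,|a(w)|,\,\delta_C\big),
\qquad
\hat w^\tau_i:=\begin{cases}\overline w_i&\text{if }e^\tau_i=1,\\ \underline w_i&\text{if }e^\tau_i=0.\end{cases}$$

Call $\tau$ *feasible* if $U_{\mathrm{RSCP}}(\tau,\hat w^\tau)\le\varepsilon$. The algorithm returns the largest feasible threshold, or zero if there is none:

$$\hat\tau:=\sup\big(\{0\}\cup\{\tau\ge0\mid\tau\text{ is feasible}\}\big).\tag{5}$$

### 3.2 Termwise Comparison Strategy

Consider an ideal test that accepts examples using the true weights and counts as errors the scores at or below the target $\varepsilon$-quantile. Suppose the algorithm tries a threshold above that quantile, and that $\vec w^*\in\mathcal W$. Then each of its summands in (2) is at least the corresponding summand of the ideal test. So the algorithm can select such a threshold only if the ideal binomial count falls in its own lower $\delta_C$-tail. This gives the following (see Appendix B.1 for the proof):

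**Theorem 1** (Park et al., 2022, Theorem 4). *Under (3) and (4), the threshold (5) satisfies*

$$\mathbb P\big[L_Q(C_\tau)\le\varepsilon\text{ for all }0\le\tau\le\hat\tau\big]\ge1-\delta_C-\delta_w.$$

The score distribution may have atoms, and the subsample may be empty. The theorem also covers any grid search that returns zero or a feasible threshold.

### 3.3 Worst-Case and Exact Importance Weights

The three theorems on which the earlier proof rests now follow as consequences (see Appendix B.2 for the proof):

**Corollary 1** (Park et al., 2022, Theorems 3, 2, and 1, respectively).

1. *Theorem 1 remains true if feasibility is defined by $\max_{w\in\mathcal W}U_{\mathrm{RSCP}}(\tau,w)\le\varepsilon$. In fact, $\hat w^\tau$ attains this maximum.*
2. *If feasibility is defined by $U_{\mathrm{RSCP}}(\tau,\vec w^*)\le\varepsilon$, the guarantee holds with probability at least $1-\delta_C$.*
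3. *If $P=Q$ and feasibility is defined by $\overline\theta(|e^\tau|;m,\delta_C)\le\varepsilon$, the guarantee holds with probability at least $1-\delta_C$.*

## 4 Comparison with the Earlier Proof

The table lists the components of the proof in Park et al. (2022, Appendices D.1–D.5) and what takes their place here.

| Earlier component | Earlier argument | Here |
|---|---|---|
| PAC theorem without shift | Equivalence of two optimization problems, then Theorem 1 of Park et al. (2020) | One quantile and the first inequality in (6) |
| Monotonicity of $\overline\theta$ in its counts | Two binomial comparisons | Not needed |
| Monotonicity of $U_{\mathrm{RSCP}}$ in each weight | Case analysis of how both counts change, one coordinate at a time | The second inequality in (6) |
| PAC theorem with known weights | Decomposition into stages to show that the accepted examples are i.i.d. given their number | The joint law of two bits, (8), and one binomial tail |
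| PAC theorem with worst-case weights | Comparison with a second, random threshold, then a union bound | The union bound alone |

The earlier proof transfers a guarantee about a selected threshold from each algorithm to the next. Ours removes the threshold selection and the weight uncertainty together, by a deterministic inequality, before taking any probability over the data.

## 5 Conclusion

We have proved the PAC guarantee for rejection sampling with uncertain importance weights from one termwise inequality and one binomial tail. As in the original theorem, the bound $b$ is given. Estimating $b$ from the calibration sample is a separate question, which we discuss in Appendix A.

## Appendix A: Additional Discussion on the Weight Bound

This appendix concerns the scope of Theorem 1 and is not used in its proof.

**Independent estimates.** Let $\hat b\in(0,\infty)$ be independent of $(S_m,V)$. Suppose that, with probability at least $1-\delta_w$, both $\vec w^*\in\mathcal W$ and $\hat b\ge\sup w^*$. Then Theorem 1 holds with $\hat b$ in place of $b$. Indeed, Steps 1 and 2 below are unchanged, and Step 3 applies conditionally on each value of $\hat b$ that is at least $\sup w^*$.

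**Dependent estimates.** The bound cannot be an arbitrary function of $S_m$, even one that is always valid. Take $P=Q$, with $x$ uniform on $\{0,1\}$ and $f(x,y)=x$. Let $m=3$, $\underline w_i=\overline w_i=1$, $\varepsilon=0.49$, $\delta_C=0.52$, and $\delta_w=0.01$. Set $\hat b=1$ if at most one $x_i$ is zero, and $\hat b=2$ otherwise. The threshold $\tau=1$ has error $1/2>\varepsilon$, yet it is feasible on each of two disjoint events:

- At most one $x_i$ is zero. This has probability $1/2$, and $F(1;3,0.49)<0.52$.
- Exactly two $x_i$ are zero and only the remaining example is accepted. This has probability $\frac38\cdot\frac18$, and $F(0;1,0.49)=0.51$.

The failure probability is thus at least $35/64>0.53=\delta_C+\delta_w$.

In an appendix, Park et al. (2022, Theorem 6) state a variant of their main theorem in which a particular histogram estimate of $b$ reuses the calibration covariates. We do not prove that variant. The example does not refute it, but shows that a proof must use more than the inequality $\hat b\ge\sup w^*$.

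## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Step 1: Fix a quantile.** Let $t\ge0$ be the smallest number with $Q(f\le t)\ge\varepsilon$, which exists by right-continuity, and put $\mu:=Q(f\le t)$. For every $\tau\le t$ we have $L_Q(C_\tau)\le Q(f<t)\le\varepsilon$. It therefore suffices to show that $\mathbb P[\hat\tau>t]\le\delta_C+\delta_w$. Define

$$a_i:=\mathbf 1(V_i\le w^*(x_i)/b),\qquad e_i:=\mathbf 1(f(x_i,y_i)\le t).$$

**Step 2: Compare termwise.** Fix an outcome with $\vec w^*\in\mathcal W$ and $\hat\tau>t$. Some $\tau>t$ is then feasible; write $\hat e:=e^\tau$ and $\hat a:=a(\hat w^\tau)$. By (1) and $\varepsilon<1$, there is a $\theta\le\varepsilon\le\mu$ with $F(\hat a\cdot\hat e;|\hat a|,\theta)\le\delta_C$. For every $i$ and every value of $Z_i$,

$$a_i\big(e_i-\mathbf 1(Z_i\le\mu)\big)\;\le\;a_i\big(\hat e_i-\mathbf 1(Z_i\le\theta)\big)\;\le\;\hat a_i\big(\hat e_i-\mathbf 1(Z_i\le\theta)\big).\tag{6}$$

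The first inequality holds because $t<\tau$ and $\theta\le\mu$. The second uses $\underline w_i\le w^*(x_i)\le\overline w_i$: if $\hat e_i=1$, the common factor is nonnegative and $a_i\le\hat a_i$; if $\hat e_i=0$, it is nonpositive and $a_i\ge\hat a_i$. Summing (6) over $i$ and applying (2) gives

$$F(a\cdot e;|a|,\mu)\le F(\hat a\cdot\hat e;|\hat a|,\theta)\le\delta_C.\tag{7}$$

**Step 3: Bound one binomial tail.** Now regard the data as random again, with no conditioning on $\mathcal W$. The pairs $(a_i,e_i)$ are i.i.d., and by (3),

$$\mathbb P[a_i=1]=\frac{\mathbb E_P[w^*]}{b}=\frac1b,\qquad
\mathbb P[a_i=e_i=1]=\frac{\mathbb E_P[w^*\mathbf 1(f\le t)]}{b}=\frac\mu b.\tag{8}$$

Hence $a\cdot e\sim\mathrm{Binom}(|a|,\mu)$ conditionally on $a$. Let $k\ge-1$ be the largest integer with $F(k;|a|,\mu)\le\delta_C$. Then

$$\mathbb P\big[F(a\cdot e;|a|,\mu)\le\delta_C\;\big|\;a\big]=\mathbb P[a\cdot e\le k\mid a]=F(k;|a|,\mu)\le\delta_C.$$

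Averaging over $a$ and using (7), we obtain $\mathbb P[\hat\tau>t,\ \vec w^*\in\mathcal W]\le\delta_C$. By (4), $\mathbb P[\hat\tau>t]\le\delta_C+\delta_w$. $\square$

### B.2 Proof of Corollary 1

The second inequality in (6) holds for all $\tau$ and $\theta$, with $a$ replaced by $a(w)$ for any $w\in\mathcal W$. By (2), the binomial CDF defining $U_{\mathrm{RSCP}}(\tau,w)$ is therefore at most the one defining $U_{\mathrm{RSCP}}(\tau,\hat w^\tau)$, at every $\theta$. By (1), $U_{\mathrm{RSCP}}(\tau,w)\le U_{\mathrm{RSCP}}(\tau,\hat w^\tau)$. Since $\hat w^\tau\in\mathcal W$, the two notions of feasibility coincide, which proves part 1.

Part 2 is Theorem 1 with $\mathcal W=\{\vec w^*\}$ and $\delta_w=0$. Part 3 is part 2 with $w^*\equiv1$ and $b=1$, so that every example is accepted. $\square$
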